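\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Checking Mixing Without Assuming It:\\ Estimating Dependence Coefficients from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
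Guarantees for learning from dependent data, including recent ones for deep Q-learning, are stated in terms of mixing coefficients that are unknown in practice. Existing consistency results for estimators of these coefficients assume that the process mixes, which is the property one would like to check. We remove this circularity. For every stationary ergodic process and every lag, we show that the $\tau$-, $\alpha$-, $\beta$-, $\rho$-, $\phi$- and $\psi$-mixing coefficients can be estimated strongly consistently from one trajectory, by explicit estimators that use no information about the process. The main step is a dichotomy: either past and future are maximally dependent, or the empirical law of blocks of nearly logarithmic length converges in total variation. We then determine, up to logarithms, the minimax rate for estimating the whole sequence of $\tau$-coefficients of a $d$-dimensional Markov chain that mixes at exponential rate $c$ and amplifies perturbations at exponential rate $\lambda$. For $d\ge2$ the rate is $n^{-1/D}$ with $D=\max\{2d,\,1+d+d\lambda/c\}$, and it is attained by a measure-valued form of fitted policy evaluation.
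\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent learns from its own trajectory, and consecutive points of that trajectory are dependent. Statistical analyses usually account for this through a mixing condition, which bounds the influence of the past on observations $k$ steps ahead \citep{yu,antos}. The mixing coefficients then determine block lengths, effective sample sizes and the final error bounds.

\citet{halgryn} analyze Deep Q-Networks (DQN) in this way, using the $\tau$-coefficient of \citet{dedecker}. They also ask whether RL data satisfy their assumption, and compute an optimal-transport statistic from observed trajectories to find out. They present this statistic as a proxy and give no guarantee for it. The obstacle to such a guarantee is general. A mixing coefficient involves the infinite past, so an estimator has to look at longer and longer blocks. The frequencies of such blocks are normally controlled by a mixing assumption, and the ergodic theorem alone supplies no rate. Yet the check matters most when mixing may fail. For a deterministic system under a deterministic policy, for example, the $\tau$-coefficients do not decay at all. We therefore ask:

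\begin{center}
\textbf{Can mixing be measured from one trajectory without being assumed, and at what cost?}
\end{center}

We show that it can, for all the classical coefficients, and we determine the cost for the $\tau$-coefficient on a class of Markov chains that covers $\epsilon$-greedy control. Our contributions are the following.

\begin{itemize}
\item We construct estimators of $\tau(k)$, $\alpha(k)$, $\beta(k)$, $\rho(k)$, $\phi(k)$ and $\psi(k)$ that converge almost surely for every stationary ergodic process (Theorem~\ref{thm:universal}). No mixing, Markov or density assumption is made.
\item We prove that if $\alpha(k)<1/4$ or $\beta(k)<1$ at a single lag, then empirical block laws converge in total variation along a block length that does not depend on the process (Theorem~\ref{thm:dichotomy}). The values $1/4$ and $1$ are the largest that these coefficients can take.
\item We find the minimax exponent for estimating the sequence $(\tau(k))_{k\ge1}$ of a Markov chain (Theorem~\ref{thm:minimax}). It has a phase transition in the ratio of the sensitivity of the dynamics to their mixing rate.
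\end{itemize}

\paragraph{Related Work.}
\citet{mcdonald} introduce histogram estimators of $\beta(k)$ and analyze them for $\beta$-mixing processes with densities. The closest work is that of \citet{khaleghi}. They estimate the sums $\sum_k\alpha(k)$ and $\sum_k\beta(k)$ for ergodic processes, and the individual coefficients when these sums are finite. \citet{yao} treats the sum of the $\phi$-coefficients. As in the estimation of a possibly infinite sum, we use that an estimator cannot overshoot a target which takes its largest possible value. The difficulty lies in the range between summable and maximal dependence. Rates are known for the $\beta$-coefficients of Markov chains \citep{grunewalder,wolfer} and for mixing times of finite chains \citep{hsu}.

In ergodic theory, \citet{marton} prove total-variation convergence of growing blocks for $\beta$-mixing processes on a finite alphabet, and \citet{berbee} shows that $\beta(k)<1$ implies $\beta$-mixing up to periodicity. Together these suggest another route to the finite-alphabet $\beta$ case of our theorem, although we have not seen it recorded. That route does not reach $\alpha$, since $\alpha(k)<1/4$ is compatible with $\beta\equiv1$ \citep{bradley}. The $\tau$ case is the simplest one, and is related to universal estimation of conditional laws \citep{morvai}.

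For independent pairs, Wasserstein measures of association are estimated by \citet{wiesel}, building on \citet{backhoff}, where the exponent $1/(2d)$ appears in an upper bound. Our lower bounds use moment matching \citep{lepski,cai}. For lower bounds on estimating a single Wasserstein distance, see \citet{nilesweed}.

\paragraph{Notation.}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on the sample size, and $a\asymp b$ if also $b\lesssim a$. Total variation distance is $\TV(p,p')=\sup_A|p(A)-p'(A)|$. For a signed measure $\nu$ of total mass zero, $\|\nu\|$ is the supremum of $\int f\,d\nu$ over $1$-Lipschitz $f$, so that $\|p-p'\|$ is the $1$-Wasserstein distance. Square roots of probability vectors are taken coordinatewise.

\section{Theoretical framework}

\subsection{Mixing coefficients}

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary, with marginal law $\mu$ on a compact metric space $(\mc X,\dist)$ of diameter at most one. We observe $X_0,\dots,X_n$. Put $\mc F_{\le t}=\sigma(X_s:s\le t)$ and $\mc F_{\ge t}=\sigma(X_s:s\ge t)$. Following \citet{halgryn}, let
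\[
\tau(k)=\E\bigl\|\operatorname{Law}(X_k\mid\mc F_{\le0})-\mu\bigr\|.
\]
With suprema over $A\in\mc F_{\le0}$ and $B\in\mc F_{\ge k}$ of positive probability, let
\begin{align*}
\alpha(k)&=\sup|\Prob(A\cap B)-\Prob(A)\Prob(B)|,&
\phi(k)&=\sup|\Prob(B\mid A)-\Prob(B)|,\\
\psi(k)&=\sup\Bigl|\frac{\Prob(A\cap B)}{\Prob(A)\Prob(B)}-1\Bigr|.
\end{align*}
Further, $\beta(k)$ is the total variation distance between the joint law of $((X_s)_{s\le0},(X_s)_{s\ge k})$ and the product of its two marginals. Finally, $\rho(k)$ is the maximal correlation between $\mc F_{\le0}$ and $\mc F_{\ge k}$. All six sequences are nonincreasing, and
\begin{equation}\label{eq:order}
4\alpha(k)\le\rho(k)\le1,\qquad \beta(k)\le\phi(k)\le1;
\end{equation}
see \citet{bradley}. Only $\tau$ depends on the metric. Our results on the other five therefore hold on any standard Borel space.

\subsection{Estimators for ergodic trajectories}

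Fix Borel quantizers $q_n:\mc X\to\mc X$, each taking a finite number $|q_n|$ of values, such that $q_n$ is a function of $q_{n+1}$ and $\omega_n:=\sup_x\dist(x,q_n(x))\to0$. Fix nondecreasing integers $\ell_n\to\infty$ such that, for some $\eta\in(0,1)$,
\begin{equation}\label{eq:growth}
\ell_n\log(1+|q_n|)\lesssim(\log n)^{1-\eta}.
\end{equation}
These choices do not depend on the process. Define the words
\[
W^n_t=\bigl(q_n(X_{t-\ell_n}),\dots,q_n(X_{t+\ell_n})\bigr).
\]
Let $p_n$ be the law of $W^n_0$, and let $\hat p_n$ be the empirical law of $W^n_t$ over $\ell_n\le t\le n-\ell_n$.

For a law $p$ on words $(w_{-\ell},\dots,w_\ell)$, a lag $k\le\ell$ and a coefficient $\zeta$, let $\zeta_k(p)$ be that coefficient computed under $p$, with past $(w_{-\ell},\dots,w_0)$ and future $(w_k,\dots,w_\ell)$. For $\tau$ the future is $w_k$ alone.

\begin{definition}\label{def:est}
For $n\ge16$ and $k\le\ell_n$, set
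\[
\hat\zeta_n(k)=
\begin{cases}
\zeta_k(\hat p_n),&\zeta\in\{\tau,\alpha,\beta\},\\[2pt]
\inf\{\zeta_k(p):\TV(p,\hat p_n)\le1/\log\log n\},&\zeta\in\{\rho,\phi,\psi\}.
\end{cases}
\]
Otherwise set $\hat\zeta_n(k)=0$.
\end{definition}

The last three coefficients are sensitive to rare events. Minimizing over a neighborhood, as in \citet{donoho}, prevents a few observations from determining the estimate.

\subsection{Markov trajectories and a fitted estimator}\label{sec:markov}

For rates we take $\mc X=[0,1]^d\times\mc A$ with a finite action set $\mc A$, possibly a single point, and $\dist((s,a),(s',a'))=\|s-s'\|_\infty\vee\one\{a\ne a'\}$. For a Markov kernel $P$, let $G_m(x)=P^m(x,\cdot)$, so that $\tau(m)=\E\|G_m(X_0)-\mu\|$. Put
\[
o_m(x,h)=\sup_{\dist(x,x')\le h}\|G_m(x)-G_m(x')\|.
\]

\begin{definition}\label{def:class}
For $\lambda\ge0$ and $c,C_0>0$, let $\mathfrak M(\lambda,c,C_0)$ consist of the stationary Markov chains on $\mc X$ that satisfy, for all $m\ge1$ and $h\in(0,1]$:
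\begin{enumerate}
\item[(M1)] \textbf{Exponential mixing:} $\tau(m)\le C_0e^{-cm}$.
\item[(M2)] \textbf{Bounded sensitivity:} $\E\,o_m(X_0,h)\le C_0e^{\lambda m}h$.
\end{enumerate}
\end{definition}

Transition densities need not exist. Condition (M2) holds for every $e^\lambda$-Lipschitz kernel when $C_0\ge1$. Because it is an average, it also tolerates the discontinuities of a greedy policy.

\begin{proposition}[$\epsilon$-greedy trajectories]\label{prop:greedy}
Let $S_{t+1}=F(S_t,A_t,\xi_t)$ with i.i.d.\ noise $\xi_t$, where $F$ is $e^\lambda$-Lipschitz in the state and $\lambda>0$. Let $A_t$ be uniform with probability $\epsilon$ and equal to $\pi(S_t)$ otherwise. Suppose that $X_t=(S_t,A_t)$ is stationary and that, for all $h>0$,
\[
\Prob(\pi\text{ is not constant within distance $h$ of }S_0)\le Ch.
\]
Then (M2) holds for some $C_0$.
\end{proposition}

\begin{proof}
Start two copies within distance $h<1$, and use the same noise and exploration draws. If their actions agree before time $j$, their states at time $j$ are within $e^{\lambda j}h$. Hence
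\[
o_m(x,h)\le e^{\lambda m}h+\sum_{j=1}^m\Prob_x\bigl(\pi\text{ is not constant within distance }e^{\lambda j}h\text{ of }S_j\bigr).
\]
Integrate against $\mu$ and use stationarity.
\end{proof}

Our estimator applies fitted policy evaluation to the measure-valued functions $G_m$. Set
\begin{equation}\label{eq:D}
\bar d=d\vee2,\qquad D=\max\Bigl\{d+\bar d,\ 1+d+\frac{d\lambda}{c}\Bigr\},\qquad
\varepsilon=n^{-1/D},\qquad K=\Bigl\lceil\frac{\log(1/\varepsilon)}c\Bigr\rceil.
\end{equation}
For $1\le m\le K$, partition $\mc X$ into $M_m\lesssim h_m^{-d}$ cells of diameter at most $h_m=\varepsilon e^{-\lambda m}$. Let $\hat\mu=n^{-1}\sum_{t=0}^{n-1}\delta_{X_t}$ and $\hat G_0(x)=\delta_x$. Define $\hat G_m(x)$ as the average of $\hat G_{m-1}(X_{t+1})$ over those $t<n$ for which $X_t$ and $x$ share a cell of the $m$-th partition. If there is no such $t$, use $\hat\mu$. Finally, let
\begin{equation}\label{eq:fitted}
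\tilde\tau_n(m)=\frac1n\sum_{t=0}^{n-1}\|\hat G_m(X_t)-\hat\mu\|\quad(m\le K),\qquad\tilde\tau_n(m)=0\quad(m>K).
\end{equation}

\section{Theoretical results}

Our main result needs no assumption beyond stationarity and ergodicity. Full proofs for this section are in Appendix~\ref{app:proofs}.

\begin{theorem}[Universal consistency]\label{thm:universal}
For every stationary ergodic process, every $\zeta\in\{\tau,\alpha,\beta,\rho,\phi,\psi\}$ and every $k\ge1$,
\[
\hat\zeta_n(k)\longrightarrow\zeta(k)\qquad\text{almost surely}.
\]
For $\psi$, the limit may be $+\infty$.
\end{theorem}

The theorem cannot be proved by showing that $\hat p_n$ is always close to $p_n$. However slowly $\ell_n$ grows, there is a binary ergodic process for which $\TV(\hat p_n,p_n)$ does not tend to zero \citep[Chapter~III]{shields}. The next result shows that every such process is maximally dependent.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
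Every stationary ergodic process satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $\alpha(k)=1/4$ and $\beta(k)=1$ for all $k\ge1$;
\item[(ii)] $\TV(\hat p_n,p_n)\to0$ almost surely.
\end{enumerate}
Moreover, if $\rho(k)<1$ or $\phi(k)<1$ for some $k$, then $\TV(\hat p_n,p_n)=O((\log n)^{-\eta/4})$ almost surely.
\end{theorem}

Condition \eqref{eq:growth} is close to the best possible for this statement, which is false with $\eta=0$. Indeed, for fair coin flips and $\ell_n\ge\log_2n$, the sample contains a vanishing fraction of the possible words.

\begin{proof}[Proof sketch]
An entropy argument finds a time scale below $\sqrt n$ at which the word frequencies of the recent past and of the near future almost agree. If these frequencies are far from $p_n$, they must be random, because their mean is $p_n$. A random hyperplane then turns them into a nondegenerate bit that past and future share and that hardly changes under the shift. By ergodicity, bits from widely separated scales are nearly independent. Many such bits force (i). Theorem~\ref{thm:universal} follows because the estimators never undershoot in the limit. For the coefficients other than $\tau$, overshooting is impossible at the maximal value and is excluded by Theorem~\ref{thm:dichotomy} below it. A martingale argument handles $\tau$.
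\end{proof}

In particular, one can learn how far apart samples must be for their dependence to fall below a given level. This is the quantity that governs the gap in a block replay sampler such as that of \citet{halgryn}.

\begin{corollary}[Mixing times]\label{cor:time}
Let the process be stationary and ergodic, and let $u>0$ not be a value of the sequence $\zeta$. Then, almost surely,
\[
\min\{k:\hat\zeta_n(k)\le u\}\longrightarrow\inf\{k:\zeta(k)\le u\}\in\mathbb N\cup\{\infty\}.
\]
\end{corollary}

\begin{proof}
For each fixed $k$, the estimate $\hat\zeta_n(k)$ eventually lies on the same side of $u$ as $\zeta(k)$.
\end{proof}

The behavior as $k\to\infty$, on the other hand, cannot be observed. This follows from a standard category argument in the spirit of \citet{dembo}.

\begin{proposition}\label{prop:notest}
Let $\zeta$ be any of the six coefficients. No sequence of tests decides whether $\zeta(k)\to0$ with error probability tending to zero for every binary stationary ergodic process. The same holds for deciding whether $\zeta$ decays exponentially.
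\end{proposition}

We now turn to the amount of data that is needed.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $d\ge1$, $\lambda\ge0$ and $c>0$, and let $D$ be as in \eqref{eq:D}. For all sufficiently large $C_0$, and $\mathfrak M=\mathfrak M(\lambda,c,C_0)$,
\[
\frac{n^{-1/D}}{\log^2n}\ \lesssim\ \inf_{\hat\tau}\,\sup_{\mathfrak M}\ \E\sup_{k\ge1}|\hat\tau(k)-\tau(k)|\ \lesssim\ n^{-1/D}\log^2n.
\]
The infimum is over all estimators based on $X_0,\dots,X_n$. The estimator \eqref{eq:fitted} attains the upper bound, for every $C_0$.
\end{theorem}

For $d\ge2$ the exponent changes at $\lambda/c=1-1/d$. Below this threshold, lag one already forces the rate $n^{-1/(2d)}$. For $d\ge3$, this is polynomially slower than the rate $n^{-1/(d+2)}$ of Lipschitz regression. Above the threshold, the hard lags are of order $\log n$. There, differences between starting points that are too small for the data to resolve have been amplified but not yet forgotten.

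\begin{proof}[Proof sketch]
The backups do not amplify errors when these are averaged along the trajectory. The targets of the $m$-th backup lie at mean distance $\tau(m-1)$ from $\mu$, which reduces its noise by a factor $\tau(m-1)^{1-1/\bar d}$. This offsets part of the cost of the finer cells needed at later lags. Without that factor, the same calculation would give the larger exponent $d+\bar d+d\lambda/c$. For the lower bound, we hide many coin biases in the kernel so that one coefficient reveals their mean absolute value.
\end{proof}

\section{Conclusion \& limitations}

The classical mixing coefficients, and the $\tau$-coefficient used in the analysis of DQN, can be recovered at every lag from a single ergodic trajectory. For exponentially mixing Markov chains, the cost of recovering $\tau$ is set by the dimension and by the ratio of sensitivity to mixing.

Theorem~\ref{thm:universal} is asymptotic, and its windows grow slowly. The estimator in Theorem~\ref{thm:minimax} is tuned with $\lambda$ and $c$, and the two bounds differ by logarithmic factors. We use the $\tau$-coefficient with a single future observation, as \citet{halgryn} do, and do not treat the variant with a supremum over tuples of future times. Finally, stationarity corresponds to a fixed behavior policy, so trajectories collected while the policy changes are not covered.

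\appendix

\section{Proofs}\label{app:proofs}

We work on the sequence space with shift $T$, so that $X_t\circ T=X_{t+1}$. For probability vectors $u,v$ we use the standard inequalities
\begin{equation}\label{eq:hell}
\TV(u,v)\le\|\sqrt u-\sqrt v\|_2,\qquad
\|\sqrt u-\sqrt v\|_2^2\le\min\{\|u-v\|_1,\operatorname{KL}(u\,\|\,v)\}.
\end{equation}

\subsection{Events shared by past and future}

Fix $k$. For $A\in\mc F_{\le0}$ and $B\in\mc F_{\ge k}$, put
\[
\size(A)=\min\{\Prob(A),1-\Prob(A)\},\qquad
\err(A,B)=\Prob(A\triangle B)+\Prob(A\triangle T^{-1}A).
\]

\begin{lemma}[Shared, almost invariant events are trivial]\label{lem:shared}
Let the process be ergodic, with $\alpha(k)<1/4$ or $\beta(k)<1$. For every $\delta>0$ there is $C_\delta<\infty$, depending on the process and on $k$, such that
\begin{equation}\label{eq:shared}
\size(A)\le\delta+C_\delta\err(A,B)\qquad\text{for all }A\in\mc F_{\le0},\ B\in\mc F_{\ge k}.
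\end{equation}
If $\rho(k)<1$ or $\phi(k)<1$, then \eqref{eq:shared} also holds with $\delta=0$.
\end{lemma}

\begin{proof}
We claim that $\err(A_j,B_j)\to0$ implies $\size(A_j)\to0$. If not, pass to a subsequence with $\Prob(A_j)\to a\in(0,1)$.

Almost invariant events are asymptotically independent of any fixed event $E$ \citep[see][]{jones}. Indeed, stationarity gives $|\Prob(A_j\cap E)-\Prob(A_j\cap T^{-t}E)|\le t\err(A_j,B_j)$. Averaging over $0\le t<N$,
\[
|\Prob(A_j\cap E)-\Prob(A_j)\Prob(E)|\le N\err(A_j,B_j)+\E\Bigl|\frac1N\sum_{t<N}\one_E\circ T^t-\Prob(E)\Bigr|.
\]
Let $j\to\infty$ and then $N\to\infty$. The ergodic theorem gives $\Prob(A_j\cap E)\to a\Prob(E)$.

Fix an integer $q$ and $\gamma>0$. Choosing $j_1<\dots<j_q$ successively and large enough, we can arrange two things. First, the law of $Y=(\one_{A_{j_i}})_{i\le q}$ is within $\gamma$ of $\operatorname{Bernoulli}(a)^{\otimes q}$ in total variation. Second, $Y'=(\one_{B_{j_i}})_{i\le q}$ equals $Y$ with probability at least $1-\gamma$. Apply the definition of $\alpha$ to the events that $Y$ and $Y'$ have even sum, and the definition of $\beta$ to $\{Y=Y'\}$. As $\gamma\to0$ we obtain
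\[
\alpha(k)\ge\frac{1-(1-2a)^{2q}}4,\qquad\beta(k)\ge1-\bigl(a^2+(1-a)^2\bigr)^q.
\]
Letting $q\to\infty$ gives $\alpha(k)=1/4$ and $\beta(k)=1$, a contradiction.

By the claim, for each $\delta>0$ there is $\gamma_\delta>0$ such that $\err(A,B)\le\gamma_\delta$ implies $\size(A)\le\delta$. Hence \eqref{eq:shared} holds with $C_\delta=1/\gamma_\delta$.

Now let $\kappa=\min\{\rho(k),\phi(k)\}<1$. By \eqref{eq:order}, the first part applies. Passing to complements, assume $u:=\Prob(A)=\size(A)$, and write $e=\err(A,B)$. Since $\Prob(B)\le u+e$, the definition of either coefficient gives
\[
u-e\le\Prob(A\cap B)\le u(u+e)+\kappa(u+e).
\]
Thus $u(1-\kappa-u)\le3e$. Take $\delta=(1-\kappa)/2$. If $e\le\gamma_\delta$, then $u\le\delta$ and so $u\le3e/\delta$. Otherwise $u\le e/\gamma_\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

Suppose that (i) fails at lag $k$. For $r\ge1$, let
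\[
I_r=\{n:2^{r+2}\le\log_2n<2^{r+3}\},\qquad n_r=\max I_r,\qquad Z^r_t=W^{n_r}_t,\qquad L_r=\ell_{n_r}.
\]
By \eqref{eq:growth}, $L_r\lesssim2^r$, and the logarithm of the number of possible words $Z^r_t$ is $O(2^{(1-\eta)r})$. For $n\in I_r$, the word $W^n_t$ is a function of $Z^r_t$.

\paragraph{Step 1: a scale at which past and future agree.}
Fix $r$. Let $H_j$ and $H_j'$ be the empirical laws of $Z^r_t$ over $0<t\le2^j$ and $2^j<t\le2^{j+1}$. Then $H_{j+1}=(H_j+H'_j)/2$. Writing $\operatorname{Ent}$ for Shannon entropy, \eqref{eq:hell} gives
\begin{align*}
\operatorname{Ent}(H_{j+1})-\tfrac12\operatorname{Ent}(H_j)-\tfrac12\operatorname{Ent}(H'_j)
&=\tfrac12\operatorname{KL}(H_j\|H_{j+1})+\tfrac12\operatorname{KL}(H'_j\|H_{j+1})\\
&\ge\tfrac14\bigl\|\sqrt{H_j}-\sqrt{H'_j}\bigr\|_2^2.
\end{align*}
Since $H_j$ and $H'_j$ have the same law, the expected left sides telescope, and their sum is $O(2^{(1-\eta)r})$. Some $j\in[2^r,2^{r+1})$ therefore satisfies $\E\|\sqrt{H_j}-\sqrt{H'_j}\|_2^2\lesssim2^{-\eta r}$. Set $N_r=2^j$. Then $N_r\ge2^{2^r}$, and $N_r\le\sqrt n$ for $n\in I_r$.

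Let $U_r$ be the empirical law of $Z^r_t$ over $-L_r-N_r<t\le-L_r$, and $V_r$ the one over $k+L_r\le t<k+L_r+N_r$. They are measurable with respect to $\mc F_{\le0}$ and $\mc F_{\ge k}$, respectively. Shifting a window of length $N_r$ by $s$ steps changes its empirical law by at most $2s/N_r$ in $\ell_1$. With $s\le k+2L_r$, \eqref{eq:hell} gives
\begin{equation}\label{eq:er}
e_r:=\E\bigl\|\sqrt{U_r}-\sqrt{V_r}\bigr\|_2+\E\bigl\|\sqrt{U_r}-\sqrt{U_r\circ T}\bigr\|_2\lesssim2^{-\eta r/2}.
\end{equation}

\paragraph{Step 2: convergence in mean.}
Put $Q_r=\TV(U_r,p_{n_r})$. We use hyperplane rounding \citep{goemans}. For a standard Gaussian vector $g$ and unit vectors $u,v$, the signs of $\langle g,u\rangle$ and $\langle g,v\rangle$ differ with probability $\angle(u,v)/\pi$. This lies between $\|u-v\|_2/\pi$ and $\|u-v\|_2/2$. Define
\[
A_g=\{\langle g,\sqrt{U_r}\rangle>0\},\qquad B_g=\{\langle g,\sqrt{V_r}\rangle>0\}.
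\]
Then $\E_g\err(A_g,B_g)\le e_r/2$. If $\tilde U_r$ is an independent copy of $U_r$, then
\[
2\,\E_g\size(A_g)\ge\E_g\bigl[2\Prob(A_g)(1-\Prob(A_g))\bigr]
\ge\frac1\pi\E\bigl\|\sqrt{U_r}-\sqrt{\tilde U_r}\bigr\|_2\ge\frac1\pi\E Q_r.
\]
The last step uses \eqref{eq:hell}, Jensen's inequality and $\E\tilde U_r=p_{n_r}$. Averaging \eqref{eq:shared} over $g$ gives
\begin{equation}\label{eq:mean}
\E Q_r\le2\pi\delta+\pi C_\delta e_r.
\end{equation}
As $\delta>0$ is arbitrary, $\E Q_r\to0$.

\paragraph{Step 3: almost sure convergence.}
For $x\in(0,1)$, let $A_r(x)=\{Q_r>x\}$ and $B_r(x)=\{\TV(V_r,p_{n_r})>x\}$. By Fubini's theorem and the triangle inequality,
\[
\int_0^1\err(A_r(x),B_r(x))\,dx\le\E\TV(U_r,V_r)+\E\TV(U_r,U_r\circ T)\le e_r.
\]
By \eqref{eq:er}, $\sum_r\err(A_r(x),B_r(x))<\infty$ for almost every $x$. Fix such an $x$, and suppose that $A_r=A_r(x)$ occurs infinitely often with probability $b>0$.

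For fixed $R$, the probability of $\bigcup_{r=R}^{R'}A_r$ increases with $R'$ to at least $b$. Its first value and its increments are at most $\sup_{r\ge R}\Prob(A_r)$, which tends to zero by Step~2. So for every large $R$ there is an $R'$ at which this probability lies in $[b/2,3b/4]$. The union then has size at least $b/4$, while
\[
\err\Bigl(\bigcup_{r=R}^{R'}A_r,\ \bigcup_{r=R}^{R'}B_r\Bigr)\le\sum_{r\ge R}\err(A_r,B_r)\longrightarrow0.
\]
This contradicts Lemma~\ref{lem:shared}. Taking such values $x\downarrow0$ shows that $Q_r\to0$ almost surely.

\paragraph{Step 4: the full sample.}
Let $n\in I_r$. The average $n^{-1}\sum_{t=1}^nU_r\circ T^t$ gives weight $1/n$ to each word $Z^r_t$ with $1\le t\le n$, apart from $O(N_r+L_r)$ indices near the ends. Total variation is convex and does not increase under the map $Z^r_t\mapsto W^n_t$. Hence
\begin{equation}\label{eq:transfer}
\TV(\hat p_n,p_n)\le\frac1n\sum_{t=1}^nQ_r\circ T^t+O(n^{-1/2}).
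\end{equation}
For every $R$, Birkhoff's theorem bounds the limit superior of the right side by $\E\sup_{r\ge R}Q_r$. This tends to zero by Step~3 and bounded convergence, which proves (ii).

If $\rho(k)<1$ or $\phi(k)<1$, then \eqref{eq:mean} holds with $\delta=0$, so $\E Q_r\lesssim2^{-\eta r/2}$. The maximal ergodic inequality gives
\[
\Prob\Bigl(\sup_n\frac1n\sum_{t=1}^nQ_r\circ T^t>2^{-\eta r/4}\Bigr)\lesssim2^{-\eta r/4}.
\]
Since $2^r\asymp\log n$ on $I_r$, the Borel--Cantelli lemma and \eqref{eq:transfer} give the stated rate. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}

\paragraph{The limit inferior.}
First let $\zeta\ne\tau$. The finite $\sigma$-fields generated by the past and future parts of $W^m_0$ increase with $m$ and generate $\mc F_{\le0}$ and $\mc F_{\ge k}$. Each coefficient is a supremum over events, finite partitions or square-integrable functions, and these can be approximated from the finite $\sigma$-fields. Thus $\zeta_k(p_m)\uparrow\zeta(k)$.

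On the laws of words of a fixed level $m$, the map $\zeta_k$ is lower semicontinuous. Indeed, each expression in its supremum is continuous on the open set where it is defined. Also, $\zeta_k$ does not increase when past and future are coarsened separately.

Fix $m$ with $\ell_m\ge k$. By the ergodic theorem, the image of $\hat p_n$ under the coarsening $W^n_t\mapsto W^m_t$ converges almost surely to $p_m$. So does the image of any sequence of laws within $1/\log\log n$ of $\hat p_n$. Hence $\liminf_n\hat\zeta_n(k)\ge\zeta_k(p_m)$, and $m\to\infty$ gives
\begin{equation}\label{eq:liminf}
\liminf_n\hat\zeta_n(k)\ge\zeta(k).
\end{equation}

For $\tau$, coarsening the past does not increase $\tau_k$, by convexity of the norm. Replacing the future symbol $q_n(x)$ by $q_m(x)$ changes it by at most $2(\omega_n+\omega_m)$. Since $\tau_k$ is continuous at level $m$, we get $\liminf_n\hat\tau_n(k)\ge\tau_k(p_m)-2\omega_m$. The $1$-Lipschitz functions $\mc X\to[0,1]$ are totally bounded in the supremum norm, so martingale convergence holds uniformly over them. This gives $\tau_k(p_m)\to\tau(k)$, and \eqref{eq:liminf} follows.

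\paragraph{The limit superior for $\alpha$ and $\beta$.}
If $\zeta(k)$ takes its maximal value, $1/4$ or $1$, then $\hat\zeta_n(k)\le\zeta(k)$ always. Otherwise Theorem~\ref{thm:dichotomy}(ii) holds. Both functionals are $3$-Lipschitz in total variation, so
\[
\hat\zeta_n(k)\le\zeta_k(p_n)+3\TV(\hat p_n,p_n)\le\zeta(k)+o(1).
\]

\paragraph{The limit superior for $\rho$, $\phi$ and $\psi$.}
There is again nothing to prove at the maximal values $1$, $1$ and $\infty$. If $\psi(k)<\infty$, then $\Prob(B)\ge\Prob(B\mid A)/(1+\psi(k))$. Applying this to $B$ and to its complement gives $\phi(k)\le\psi(k)/(1+\psi(k))<1$. So in every remaining case the last assertion of Theorem~\ref{thm:dichotomy} applies. Almost surely, $p_n$ is then eventually feasible in Definition~\ref{def:est}, and $\hat\zeta_n(k)\le\zeta_k(p_n)\le\zeta(k)$.

\paragraph{The limit superior for $\tau$.}
Let $Y_t$ be the past part of $W^n_t$. By \eqref{eq:growth}, it takes $M=n^{o(1)}$ values. Let $\Gamma_t=\operatorname{Law}(X_{t+k}\mid\mc F_{\le t})$. Sums below run over the $n'=n-2\ell_n+1$ indices used in $\hat p_n$, and $\mu'$ is the empirical law of the corresponding $X_{t+k}$. Then
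\begin{align*}
\hat\tau_n(k)&\le2\omega_n+\frac1{n'}\sum_y\Bigl\|\sum_{t:Y_t=y}(\delta_{X_{t+k}}-\mu')\Bigr\|\\
&\le2\omega_n+\|\mu'-\mu\|+\frac1{n'}\sum_t\|\Gamma_t-\mu\|
+\sup_{(f_y)}\frac1{n'}\sum_t\Bigl(f_{Y_t}(X_{t+k})-\int f_{Y_t}\,d\Gamma_t\Bigr),
\end{align*}
where each $f_y:\mc X\to[0,1]$ is $1$-Lipschitz. By the ergodic theorem, the second term tends to zero and the third to $\tau(k)$.

For the last term, fix $\gamma>0$ and restrict each $f_y$ to a $\gamma$-net of finite size $N_\gamma$, at a cost of $2\gamma$. For a fixed choice $(f_y)$, the summands in each residue class modulo $k$ are bounded martingale differences. By Azuma's inequality and a union bound, the restricted supremum exceeds $\gamma$ with probability at most $kN_\gamma^M\exp(-\gamma^2\lfloor n'/k\rfloor/2)$. This is summable in $n$. Thus $\limsup_n\hat\tau_n(k)\le\tau(k)+3\gamma$ almost surely, for every $\gamma>0$. \qed

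\subsection{Proof of Proposition~\ref{prop:notest}}

The ergodic laws on $\{0,1\}^{\mathbb Z}$ form a $G_\delta$ subset of the compact metrizable space of stationary laws, and hence a Polish space. Laws of nonconstant periodic sequences are dense in it \citep{parthasarathy}. For these laws $X_k$ is determined by the past, so none of the six coefficients tends to zero.

Finite-order Markov laws with positive transition probabilities are also dense. To see this, mix a given law with a small multiple of the fair-coin law, and take the Markov law with the same block marginals of a large length. For these laws all six coefficients decay exponentially.

The acceptance probability of a test based on $X_0,\dots,X_n$ is continuous in the law. Consistent tests would therefore express a nowhere continuous indicator function as a pointwise limit of continuous functions. This contradicts Baire's theorem. \qed

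\subsection{Proof of Theorem~\ref{thm:minimax}: upper bound}

Sums over $t$ now run over $0\le t<n$. Let $\tau(0)=\E\|\delta_{X_0}-\mu\|\le1$. With $I$ ranging over the cells of the $m$-th partition, define
\[
\Xi_m=\frac1n\sum_I\Bigl\|\sum_{t:X_t\in I}\bigl(G_{m-1}(X_{t+1})-G_m(X_t)\bigr)\Bigr\|.
\]

\begin{lemma}[Noise of one backup]\label{lem:noise}
For every stationary Markov chain on $\mc X$,
\[
\E\,\Xi_m\lesssim\tau(m-1)^{1-1/\bar d}\,(M_m/n)^{1/\bar d}\log n,
\]
with a constant that depends only on $d$ and $|\mc A|$.
\end{lemma}

\begin{proof}
Choose optimal couplings of $\mu$ and $G_{m-1}(y)$ measurably in $y$ \citep[Corollary~5.22]{villani}, and disintegrate them as $\mu(dz)\,J_z(y,du)$. Then $G_{m-1}(y)=\int J_z(y,\cdot)\,\mu(dz)$ for $\mu$-almost every $y$, and
\[
\tau(m-1)=\int\vartheta_z\,\mu(dz),\qquad\vartheta_z:=\E\int\dist(z,u)\,J_z(X_0,du).
\]
Fix $z$. Given the chain, draw independent $Z_t\sim J_z(X_t,\cdot)$. The conditional law of $Z_{t+1}$ given $(X_s,Z_s)_{s\le t}$ is $\nu_t=(PJ_z)(X_t,\cdot)$. Averaging $\delta_{Z_{t+1}}-\nu_t$ over these draws and over $z\sim\mu$ gives $G_{m-1}(X_{t+1})-G_m(X_t)$. By Jensen's inequality and concavity of $\vartheta\mapsto\vartheta^{1-1/\bar d}$, it suffices to prove
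\begin{equation}\label{eq:fixedz}
\frac1n\sum_I\E\Bigl\|\sum_{t:X_t\in I}(\delta_{Z_{t+1}}-\nu_t)\Bigr\|\lesssim\vartheta_z^{1-1/\bar d}(M_m/n)^{1/\bar d}\log n.
\end{equation}

We use annuli and dyadic cells, as in \citet{fournier}. Normalize the test functions by $f(z)=0$. For $r\in\{1,\frac12,\frac14,\dots\}$, let $O_r=\{u:r/2<\dist(z,u)\le r\}$ and $w_r=\Prob(Z_1\in O_r)\le2\vartheta_z/r$. Take nested partitions of $O_r$, the $i$-th having $O(2^{id})$ cells of diameter $O(r2^{-i})$. On $O_r$, each $f$ is a sum over $0\le i\le\lceil\log_2n\rceil$ of functions that are constant on level-$i$ cells and bounded by $O(r2^{-i})$, plus a remainder of size $O(r/n)$. The remainder contributes $O(rw_r/n)$ to \eqref{eq:fixedz}.

For a level-$i$ cell $E$, put $\pi_{I,E}=\Prob(X_0\in I,Z_1\in E)$. The martingale
\[
\sum_t\one\{X_t\in I\}\bigl(\one\{Z_{t+1}\in E\}-\nu_t(E)\bigr)
\]
has $L^1$ norm at most $\min\{2n\pi_{I,E},\sqrt{n\pi_{I,E}}\}$. Also $\sum_{I,E}\pi_{I,E}=w_r$. By the Cauchy--Schwarz inequality, level $i$ contributes at most a constant times
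\[
r2^{-i}\min\Bigl\{w_r,\sqrt{2^{id}M_mw_r/n}\Bigr\}\le r\,w_r^{1-1/\bar d}(M_m/n)^{1/\bar d}.
\]
Here we used $\min\{a,b\}\le a^{1-2/\bar d}b^{2/\bar d}$. The right side also dominates $rw_r/n$. Summing over the $O(\log n)$ levels and using $\sum_rrw_r^{1-1/\bar d}\lesssim\vartheta_z^{1-1/\bar d}\sum_rr^{1/\bar d}$ proves \eqref{eq:fixedz}.
\end{proof}

For $m\le K$, condition (M1) and the definitions in \eqref{eq:D} give
\[
\tau(m-1)^{\bar d-1}\frac{M_m}n\lesssim\varepsilon^{D-d}e^{m(d\lambda-c(\bar d-1))}
\lesssim\varepsilon^{D-d}\max\bigl\{1,\varepsilon^{\bar d-1-d\lambda/c}\bigr\}\le\varepsilon^{\bar d}.
\]
Hence $\E\,\Xi_m\lesssim\varepsilon\log n$. We now bound three errors.

\paragraph{The conditional laws.}
Let $\Delta_m=n^{-1}\sum_t\|\hat G_m(X_t)-G_m(X_t)\|$, so that $\Delta_0=0$. In each cell, compare $\hat G_m$ with the average of $G_m(X_t)$ over the visits to that cell. This gives
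\[
\Delta_m\le\frac1n\sum_t\|\hat G_{m-1}(X_{t+1})-G_{m-1}(X_{t+1})\|+\Xi_m+\frac1n\sum_to_m(X_t,h_m).
\]
The first term is at most $\Delta_{m-1}+1/n$. By (M2), the last has mean at most $C_0\varepsilon$. Thus $\E\max_{m\le K}\Delta_m\lesssim\varepsilon\log^2n$.

\paragraph{The marginal law.}
Let $b_m=n^{-1}\sum_tG_m(X_t)$. Then $b_0=\hat\mu$, $\|b_{m-1}-b_m\|\le\Xi_m+1/n$, and $\E\|b_K-\mu\|\le\tau(K)\le C_0\varepsilon$. Thus $\E\|\hat\mu-\mu\|\lesssim\varepsilon\log^2n$.

\paragraph{The outer average.}
Let $u_m(x)=\|G_m(x)-\mu\|$, which has mean $\tau(m)$. The function
\[
v_m(x)=\inf_{x'}\{u_m(x')+\dist(x,x')/h_m\}
\]
takes values in $[0,1]$, is $h_m^{-1}$-Lipschitz, and satisfies $0\le u_m-v_m\le o_m(\cdot,h_m)$. By the definition of $\tau$,
\[
|\operatorname{Cov}(v_m(X_0),v_m(X_j))|\le\min\{1,\tau(j)/h_m\}.
\]
These bounds sum over $j$ to $O(\log n)$. Therefore
\[
\E\Bigl|\frac1n\sum_tu_m(X_t)-\tau(m)\Bigr|\lesssim\varepsilon+\sqrt{\frac{\log n}n}\lesssim\varepsilon,
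\]
since $D\ge3$. The maximum over $m\le K$ costs at most a factor $K\lesssim\log n$.

For $m\le K$, the error $|\tilde\tau_n(m)-\tau(m)|$ is at most the sum of these three errors. For $m>K$ it equals $\tau(m)\le C_0\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: lower bound}

We use the following fact \citep[Lemma~1]{cai}. For every even $m\ge2$ there are two probability measures on $[-1,1]$ whose moments agree up to order $m$ and whose first absolute moments differ by at least $c_*/m$, where $c_*>0$ is universal. For $\theta\in[-1,1]^N$, write $\Phi(\theta)=N^{-1}\sum_i|\theta_i|$.

\begin{lemma}[Rarely tossed coins]\label{lem:coins}
Let $n^{c_1}\le N\le n$ for a fixed $c_1>0$, and let $a\in(0,1]$. Suppose that the data consist of two parts. The first has a law that does not depend on $\theta$, and determines counts $n_1,\dots,n_N$ with $\max_ia^2n_i\le C\log n$ with probability tending to one. Given the first part, the second consists of independent signs, $n_i$ of which have mean $a\theta_i$. Then every estimator of $\Phi(\theta)$ has worst-case mean absolute error $\gtrsim1/\log n$.
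\end{lemma}

\begin{proof}
Take an even $m\asymp\log n$ with $m\ge2eC\log n$ and $2^{m/2}\ge n^2$. Draw the $\theta_i$ independently from one of the two measures above. Relative to uniform signs, the signs of coin $i$ have density
\[
\E\prod_{l=1}^{n_i}(1+a\theta_i\sigma_l)=\sum_{S\subseteq\{1,\dots,n_i\}}a^{|S|}\,\E\theta_i^{|S|}\prod_{l\in S}\sigma_l.
\]
Suppose $a^2n_i\le C\log n$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
\[
4\sum_{j>m}\binom{n_i}{j}a^{2j}\le4\sum_{j>m}(ea^2n_i/j)^j\le4\cdot2^{-m}.
\]
So the two laws of the data are within $N2^{-m/2}+o(1)=o(1)$ in total variation. Under the two priors, the means of $\Phi$ differ by at least $c_*/m$, while its standard deviation is at most $N^{-1/2}=o(1/m)$. Under one of the priors, any estimator therefore errs by at least $c_*/(4m)$ with probability at least $1/2-o(1)$.
\end{proof}

We give three families of chains. Each uses one action and is supported on a finite subset of $[0,1]^d$. At any other point, the kernel is that of a nearest support point. If $x$ is in the support and $\dist(x,x')\le h$, then the support point nearest to $x'$ is within $2h$ of $x$. So (M2) follows once $G_m$ is $O(e^{\lambda m})$-Lipschitz on the support. Each family has $2R$ \emph{sites}, labeled $(i,b)$ with $1\le i\le R$ and $b=\pm1$.

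\paragraph{The exponent $2d$.}
Let $R=\lfloor\sqrt n\rfloor$ and $h\asymp R^{-1/d}$. Each site carries two states $(i,b,\sigma)$, $\sigma=\pm1$, at distance exactly $h$, and all distinct states are at least $h$ apart. Let $\theta\in[-1,1]^{R\times R}$. From $(i,b,\sigma)$, choose a site $(i',b')$ uniformly, and then a sign $\sigma'$ with mean $b\theta_{ii'}$.

Averaging over $b$ shows that the uniform law $\mu$ is stationary and that $G_m=\mu$ for $m\ge2$. Moreover,
\[
\|G_1(i,b,\sigma)-\mu\|=\frac h{2R}\sum_{i'}|\theta_{ii'}|.
\]
Moving mass within sites gives the upper bound here. The lower bound holds because every $\{0,h\}$-valued function on the support is $1$-Lipschitz. Hence $G_1$ is $1$-Lipschitz on the support, the chain belongs to $\mathfrak M$, and $\tau(1)=h\Phi(\theta)/2$.

The sites visited are i.i.d.\ uniform. Given the sites and $\sigma_0$, the signs $b_t\sigma_{t+1}$ are independent with means $\theta_{i_ti_{t+1}}$. Splitting into even and odd $t$, the count of each pair $(i,i')$ is a sum of two binomial variables with bounded means. All counts are thus $O(\log n)$ with probability tending to one. Lemma~\ref{lem:coins} with $a=1$ and $N=R^2$ gives the lower bound $n^{-1/(2d)}/\log n$.

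\paragraph{The exponent $3$ for $d=1$.}
Let $R=\lfloor n^{1/3}\rfloor$, and place the sites in $[0,1/4]$ with spacing $h=1/(8R)$. Put the state $(i,b,-1)$ at its site, and $(i,b,+1)$ at distance $1/2$ to the right. From $(i,b,\sigma)$, choose the next site uniformly and the next sign with mean $hb\theta_i$.

Again $\mu$ is uniform and $G_m=\mu$ for $m\ge2$. Moving mass within sites and testing with $f(x)=x$ give $\|G_1(i,b,\sigma)-\mu\|=h|\theta_i|/4$. So the chain belongs to $\mathfrak M$, and $\tau(1)=h\Phi(\theta)/4$. With probability tending to one, all counts satisfy $h^2n_i\le2h^2n/R\lesssim1$. Lemma~\ref{lem:coins} with $a=h$ and $N=R$ gives the lower bound $n^{-1/3}/\log n$.

\paragraph{The exponent $D'=1+d+d\lambda/c$.}
We may assume $\lambda>0$, since otherwise $D'<d+\bar d$. For an integer $k$ chosen below, put
\[
w=e^{-ck}/k,\qquad h=we^{-\lambda k},\qquad R\asymp h^{-d}.
\]
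Each site is now a single state in $[0,1/4]^d$, and sites are at least $h$ apart. On the first coordinate axis, add the \emph{path states}
\[
y_{j,\sigma}=\tfrac34+\tfrac14\sigma e^{\lambda(j-k)},\qquad1\le j\le k,\quad\sigma=\pm1.
\]
Let $\nu$ be uniform on the sites. From $(i,b)$, with probability $w$ the chain moves to $y_{1,\sigma}$, where $\sigma$ has mean $b\theta_i$. Otherwise it draws its next state from $\nu$. From $y_{j,\sigma}$ it moves to $y_{j+1,\sigma}$ if $j<k$, and draws from $\nu$ if $j=k$.

The stationary law $\mu$ does not depend on $\theta$. It spreads mass $v=1/(1+kw)$ uniformly over the sites, and gives mass $wv/2$ to each path state. A draw from $\nu$ averages $\theta$ out. So $G_m$ does not depend on $\theta$ at path states, and at sites
\begin{equation}\label{eq:Gm}
G_m(i,b)=\nu P^m+\one\{m\le k\}\,\frac{wb\theta_i}2\,(\delta_{y_{m,+}}-\delta_{y_{m,-}}),
\end{equation}
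where $\nu P^m$ does not depend on $\theta$.

\emph{Sensitivity.} For two sites, \eqref{eq:Gm} bounds the distance between the values of $G_m$ by $we^{\lambda(m-k)}/2=he^{\lambda m}/2$. A site and a path state are at least $1/4$ apart. Consider distinct path states at levels $j\ge j'$. If $j+m\le k$, then $m$ steps multiply their distance by $e^{\lambda m}$. Otherwise they are already at least $(1-e^{-\lambda})e^{-\lambda m}/4$ apart. Hence (M2) holds.

\emph{Mixing.} Let $v_t$ be the mass that $\nu P^t$ gives to the sites, with $v_t=0$ for $t<0$. This mass is spread uniformly, and level $j$ has mass $wv_{t-j}$, split equally between the two signs. Since the total mass is one,
\[
v_t-v=-w\sum_{j=1}^k(v_{t-j}-v)\qquad(t\ge0).
\]
By induction, $|v_t-v|\le(kw)^{\lfloor t/k\rfloor+1}$ for $t\ge-k$. As $kw=e^{-ck}$,
\begin{equation}\label{eq:renewal}
\TV(\nu P^t,\mu)\le2(kw)^{\lfloor t/k\rfloor+1}\le2e^{-ct}\qquad(t\ge0).
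\end{equation}
Let $\Theta\ge1$ be the first time at which the state is drawn from $\nu$. Then $\Theta\le k+1$, and $\Prob(\Theta>1)\le2kw$ under stationarity. Condition on $X_0$ and $\Theta$. Use \eqref{eq:renewal} when $\Theta\le m$, and the diameter bound otherwise. This gives
\[
\tau(m)\le2e^{-cm}\,\E e^{c\Theta}\le6e^ce^{-cm},
\]
so (M1) holds.

\emph{Reduction to coins.} The points $y_{k,\pm}$ are at distance $1/2$. By \eqref{eq:Gm}, and \eqref{eq:renewal} with $t=k$,
\[
\tau(k)=\tau_0+\frac{vw}4\,\Phi(\theta)+O(e^{-2ck}),
\]
where $\tau_0$, the contribution of the path states, does not depend on $\theta$.

Choose the smallest $k$ with $R/w\ge n$. Since $R/w\asymp k^{1+d}e^{ckD'}$, we have $k\asymp\log n$, $R\asymp nw$ and $w\gtrsim n^{-1/D'}/\log n$.

Erase from the trajectory the signs of all excursions into the path that begin after time $0$. The law of what remains does not depend on $\theta$. Each excursion from $(i,b)$ supplies an independent sign $b\sigma$ with mean $\theta_i$. The chain can be generated from an i.i.d.\ uniform site and an independent $\operatorname{Bernoulli}(w)$ entry decision at every time, ignoring those that are not needed. So each count $n_i$ is dominated by a $\operatorname{Binomial}(n,w/R)$ variable, whose mean is at most one. Lemma~\ref{lem:coins} applies with $a=1$ and $N=R$. Since $e^{-2ck}=o(w/\log n)$, it gives the lower bound
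\[
\frac w{\log n}\gtrsim\frac{n^{-1/D'}}{\log^2n}.
\]
The three families together give the exponent $D=\max\{d+\bar d,D'\}$. \qed

\end{document}
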